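\documentclass[11pt,reqno]{amsart}
\usepackage[top=1.2in, bottom=1.2in, left=1.3in, right=1.3in]{geometry}
\usepackage{amsfonts, amssymb, amsmath}

\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\Pr}[1]{\mathbb{P}\left\{ #1 \right\}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\one}{\mathbf{1}}
\def \R {\mathbb{R}}
\def \e {\varepsilon}
\def \d {\delta}
\def \l {\lambda}
\def \HS {\mathrm{HS}}
\def \tran {\mathsf{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[]{Hanson-Wright inequality and invertibility of random matrices}
\author{Claude}
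\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $G$ be an $n \times n$ random matrix whose rows are independent, isotropic, and satisfy
Hanson-Wright inequality with constant $K$. The entries within a row may be discrete and dependent.
We prove that $G$ is singular with probability exponentially small in $n$. Moreover, for every $\eta>0$
and $\e \ge 0$, the smallest singular value of $G$ is at most $\e/\sqrt n$ with probability at most
$(1+\eta)\e + 2e^{-cn}$, where $c=c(K,\eta)>0$.
The proof uses no Littlewood-Offord theory. It rests on a local limit theorem, which we obtain by
deforming $G$ continuously into a Gaussian matrix.
We give three applications: to rows with convex concentration, to rows of signs with
limited independence, and to interpolation on the Boolean cube.
\end{abstract}

\maketitle

\section{Invertibility from Hanson-Wright inequality}

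Hanson-Wright inequality says that quadratic forms in a random vector concentrate near their means.
Rudelson and Vershynin \cite{RV HW} proved it for independent sub-gaussian coordinates and used it
to control distances to subspaces and the largest singular value of a random matrix.
It is now known for many vectors with dependent coordinates as well.
Does it also control the {\em smallest} singular value of a square matrix?

This may seem too much to ask. To bound the smallest singular value, one has to know how often a row
comes very close to the hyperplane spanned by the other rows, and concentration says nothing about
distances smaller than $1$. For discrete matrices this information usually comes from
Littlewood-Offord theory, which relies on a product structure within the row.
We show that the answer is nevertheless positive, down to exponentially small scales and with the
sharp leading constant.

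We write $|x|$ for the Euclidean norm, $\|A\|$ and $\|A\|_\HS$ for the operator and Hilbert-Schmidt
norms, and $s_n(A)$ for the smallest singular value of an $n \times n$ matrix.
The letters $C, c$ stand for positive constants that may change from line to line. They are absolute
unless a dependence is indicated.
A random vector $X \in \R^n$ is isotropic if $\E XX^\tran = I_n$. We say that an isotropic vector
{\em satisfies Hanson-Wright inequality with constant $K \ge 1$} if, for all $n \times n$ matrices $A$ and all $t \ge 0$,
\begin{equation}\label{eq: HW}
\Pr{|X^\tran A X - \tr A| > t}
\le 2 \exp \Big[ - \frac1K \min \Big( \frac{t^2}{\|A\|_\HS^2}, \frac{t}{\|A\|} \Big) \Big].
\end{equation}
Edelman \cite{E} found that for matrices with independent $N(0,1)$ entries, the distribution
function of $\sqrt n\, s_n$ converges to
$$
F(\e) = 1 - e^{-\e - \e^2/2}.
$$
Note that $F(\e) \le \e$, and $F(\e)/\e \to 1$ as $\e \to 0$.

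\begin{theorem}[Hanson-Wright inequality implies invertibility]\label{thm: main}
  For every $K \ge 1$ and $\eta>0$ there exists $c>0$ with the following property.
  Let $G$ be an $n \times n$ random matrix whose rows are independent, isotropic, and satisfy
  Hanson-Wright inequality with constant $K$. Then, for every $\e \ge 0$,
  $$
  \Big| \Pr{ s_n(G) \le \e/\sqrt n } - F(\e) \Big| \le \eta \e + 2e^{-cn}.
  $$
  In particular, $\Pr{ s_n(G) \le \e/\sqrt n } \le (1+\eta)\e + 2e^{-cn}$, and $G$ is singular
  with probability at most $2e^{-cn}$.
\end{theorem}

The rows need not be identically distributed.
The method also works under a much weaker form of \eqref{eq: HW}, at the price of a larger error term.

\begin{theorem}[Moment version]\label{thm: moments}
  For every $\alpha \in (0,1/4]$ and $\eta>0$ there exist $C, c>0$ with the following property.
  Let $C \le p \le n^c$. Let $G$ be an $n \times n$ random matrix with independent isotropic rows,
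  and assume that each row $X$ satisfies
  \begin{equation}\label{eq: weak HW}
  \|X^\tran A X - \tr A\|_{L^p} \le n^{1/2-\alpha} \|A\|_\HS, \qquad
  \|\ip{X}{u}\|_{L^p} \le n^{\alpha/100} |u|
  \end{equation}
  for all matrices $A$ and vectors $u$. Then, for every $\e \ge 0$,
  $$
  \Big| \Pr{ s_n(G) \le \e/\sqrt n } - F(\e) \Big| \le \eta \e + n^{-cp}.
  $$
\end{theorem}

\begin{remark}[Related results]
Kahn, Koml\'os and Szemer\'edi \cite{KKS} proved that a matrix of independent random signs is singular
with exponentially small probability, and Tikhomirov \cite{T} found the exact exponent.
For i.i.d.\ sub-gaussian entries with mean zero and variance one, Rudelson and Vershynin \cite{RV LO} proved
the bound $C\e + e^{-cn}$, with constants depending on the sub-gaussian norm.
It was extended to inhomogeneous independent entries in \cite{LTV}.
Tao and Vu \cite{TV} established Edelman's law with an additive error $n^{-c}$, and
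Sah, Sahasrabudhe and Sawhney \cite{SSS} obtained the bound $(1+o(1))\e + e^{-cn}$ for i.i.d.\
sub-gaussian entries.

By \cite[Theorem~1.1]{RV HW}, i.i.d.\ sub-gaussian entries are a special case of Theorem~\ref{thm: main}.
In this case \cite{SSS} is stronger in one respect: the exponent $c$ there is fixed while the relative
error tends to zero, whereas our $c$ depends on $\eta$.

For dependent entries, earlier work treats rows whose projections have bounded densities, such as
log-concave rows \cite{AGLPT, T dist}, and particular discrete models, such as rows with a prescribed
number of ones \cite{Tran}. We know of no earlier exponential bound on the singularity probability
that assumes only concentration of the rows.
\end{remark}

\begin{remark}[On the assumptions]
The term $e^{-cn}$ is needed, since two rows of a random sign matrix coincide with probability $2^{-n}$.
One cannot replace \eqref{eq: HW} by the assumption that $X$ has sub-gaussian marginals
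and $|X| = \sqrt n$. Indeed, for even $n$, choose the first or the second half of the coordinates
at random, fill it with independent $\pm \sqrt2$ entries, and set the other half to zero.
Then $G$ is singular unless exactly $n/2$ rows are of each type, so it is singular with probability $1-O(n^{-1/2})$.
\end{remark}

Let us describe the argument. Rotate the rows towards independent Gaussian vectors by an angle $\theta$,
and consider the normal vector $v_\theta$ to $n-1$ of them. Let $\Delta$ be the error in the local limit
theorem for the projection of a rotated row onto $v_\theta$.
The directions with error at least $\d$ occupy a fraction of the sphere of about $e^{-\d^{3/4} n}$ or less.
Of course, $v_\theta$ is not uniformly distributed, and it favors precisely the directions with a large error.
But integral geometry shows that a direction with error $\Delta$ is favored by a factor of at most
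$(1+\Delta)^n$, roughly speaking. For small $\d$ it follows that $\Delta$ is exponentially unlikely to lie in the window
$[\d, 2\d]$. Now $\Delta = 0$ for the Gaussian matrix, and $\Delta$ moves continuously with $\theta$.
Since it cannot cross the window, it stays small until $\theta$ is exponentially small.
Thus we never need to describe the directions with a large error.

Playing the size of a set of structured vectors against their probability of being normal vectors is a
familiar strategy, see \cite{KKS, RV LO, T}. The new points are that this comparison is needed only in one
narrow window, and that it can be carried out there without discretizing the sphere.

Multiplying the rows by independent random signs changes neither the singular values nor the assumptions.
So in the proofs we assume that {\em all rows are symmetric} random vectors.

\section{Characteristic functions}\label{s: char}

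Let $X \in \R^n$ be symmetric and isotropic, and set
$$
\phi(\xi) = \E \cos \ip{X}{\xi}, \qquad \psi(\xi) = \phi(\xi) - e^{-|\xi|^2/2}.
$$
Then $\psi(0)=0$, $|\psi| \le 2$ and $|\nabla \psi| \le 2$.
Let $g \sim N(0,I_n)$ and $z \sim N(0,I_n/n)$ be independent of each other and of $X$.
We call $X$ {\em $(k,\d,T)$-regular} if
\begin{equation}\label{eq: regular}
\Pr{ |\psi(tz)| > \d (1+t)^{-k-1} } \le \exp(-\d^{3/4} n) \quad \text{for all } 0 \le t \le 2T.
\end{equation}
This property is preserved if $k$ or $T$ is decreased. In this section we deduce it from concentration.
The later sections use nothing about the rows except independence, symmetry, isotropy and regularity.

We need three standard facts about the Gaussian vector $tz$. The first is Poincar\'e inequality,
$\Var f(tz) \le (t^2/n) \E |\nabla f(tz)|^2$. The second is Gaussian concentration \cite{Ledoux}:
if $\Pr{tz \in \mathcal A} \ge 1/2$, then
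\begin{equation}\label{eq: isoperimetry}
\Pr{ \dist(tz,\mathcal A) > h } \le \exp(-nh^2/2t^2), \quad h \ge 0.
\end{equation}
The third concerns $C^1$ functions $H$ with bounded derivatives and with values in symmetric
$n \times n$ matrices, $n \ge 2$:
\begin{equation}\label{eq: Pisier}
\E \|H(tz) - \E H(tz)\| \le C t \sqrt{\frac{\log n}{n}} \; \E \Big\| \sum_j (\partial_j H(tz))^2 \Big\|^{1/2}.
\end{equation}
It is the Maurey-Pisier inequality \cite[Theorem~2.2]{Pisier} followed by the bound on Gaussian
matrix series \cite[Theorem~4.1.1]{Tropp}.

\subsection{Low frequencies}
The use of the variance of quadratic forms to bound the Hessian of a characteristic function is borrowed from
Bobkov, Chistyakov and G\"otze \cite{BCG}. We need one more derivative.

\begin{lemma}\label{lem: low}
  Let $n \ge 2$, $\l \ge \sqrt{2/n}$ and $L \ge 2$. Assume that for all $A$ and $u$,
  $$
  \|X^\tran A X - \tr A\|_{L^2} \le \l \sqrt n \, \|A\|_\HS, \qquad \|\ip{X}{u}\|_{L^4} \le L|u|.
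  $$
  If $t>0$ and $C L^2 \l (1+t)^3 \sqrt{\log n} \le a \le 1$, then
  $$
  \Pr{|\psi(tz)| > a} \le \exp \Big( - \frac{a^{2/3} n}{2L^2t^2} \Big).
  $$
\end{lemma}

\begin{proof}
Note that $g$ also satisfies the assumptions, and its characteristic function is $e^{-|\xi|^2/2}$.

\medskip
{\bf Step 1: derivatives.}
By duality, the first assumption gives
$$
\|\E f(X)(XX^\tran - I_n)\|_\HS \le \l \sqrt n \, \|f(X)\|_{L^2}
$$
for every function $f$. Choose $f(X) = \cos \ip{X}{\xi}$ and $f(X) = \ip{X}{u} \sin \ip{X}{\xi}$, where $|u|=1$.
We find that $\nabla^2 \phi + \phi I_n$ and $\partial_u \nabla^2 \phi + (\partial_u \phi) I_n$ have
Hilbert-Schmidt norms at most $\l \sqrt n$. The same holds for $g$. Subtracting, we get at every point
\begin{equation}\label{eq: derivatives}
\|\nabla^2 \psi\|_\HS \le \sqrt n \, (|\psi| + 2\l), \qquad
\|\partial_u \nabla^2 \psi\|_\HS \le \sqrt n \, (|\nabla \psi| + 2\l).
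\end{equation}

\medskip
{\bf Step 2: a typical frequency.}
Let $b(x) = e^{-t^2|x|^2/2n} - e^{-t^2/2}$. The inequality $|e^{-sy} - e^{-s}| \le 2|y-1|$ for $s,y \ge 0$ and the
first assumption with $A = I_n$ show that $b(X)$ and $b(g)$ have $L^2$ norms at most $2\l$.
Averaging over $z$ first, we have
$$
\E \psi(tz) = \E b(X) - \E b(g), \qquad
\E \nabla^2 \psi(tz) = \E b(g) gg^\tran - \E b(X) XX^\tran.
$$
Hence $|\E \psi(tz)| \le 4\l$, and $\|\E \nabla^2 \psi(tz)\| \le 4 \l L^2$ by Cauchy-Schwarz inequality.
Also $\E \nabla \psi(tz) = 0$, since $\psi$ is even.

Poincar\'e inequality now gives $\|\psi(tz)\|_{L^2} \le 4\l + 2t/\sqrt n \le 4\l(1+t)$.
Applying it to the coordinates of $\nabla \psi$ and using \eqref{eq: derivatives}, we get
$(\E |\nabla \psi(tz)|^2)^{1/2} \le 6\l(1+t)^2$.
Finally, we apply \eqref{eq: Pisier} to $H = \nabla^2 \psi$. By the symmetry of third derivatives,
$\ip{\sum_j (\partial_j H)^2 u}{u} = \|\partial_u \nabla^2 \psi\|_\HS^2$, which is bounded in \eqref{eq: derivatives}.
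Altogether,
$$
\E \big( |\psi| + |\nabla \psi| + \|\nabla^2 \psi\| \big)(tz) \le C' L^2 \l (1+t)^3 \sqrt{\log n} \le a/4.
$$

\medskip
{\bf Step 3: enlargement.}
Let $\mathcal A$ be the set where $|\psi| + |\nabla \psi| + \|\nabla^2 \psi\| \le a/2$.
Then $\Pr{tz \in \mathcal A} \ge 1/2$.
The third derivatives of $\psi$ in unit directions are bounded by $2L^3$.
Put $h = a^{1/3}/L \le 1$. By Taylor's formula, $|\psi| \le a/2 + L^3h^3/3 < a$ within distance $h$ of $\mathcal A$.
It remains to apply \eqref{eq: isoperimetry}.
\end{proof}

\subsection{High frequencies}
Let $S_q$ be the sum of $q$ independent copies of $X$. Then
\begin{equation}\label{eq: moment identity}
\E \phi(tz)^q = \E e^{it \ip{S_q}{z}} = \E e^{-t^2 |S_q|^2/2n}.
\end{equation}
We will use this for even $q$. We will also use the standard bound $\Pr{|z|^2 < 1/2} \le e^{-n/16}$.

\begin{proposition}\label{prop: HW regular}
  For every $K$ and $k$ there exist $\d_0, c_1>0$ with the following property. If $X$ satisfies \eqref{eq: HW},
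  $0 < \d \le \d_0$ and $n \ge n_0(K,k,\d)$, then $X$ is $(k,\d,e^{c_1 n})$-regular.
\end{proposition}

\begin{proof}
{\bf Step 1: sums are long.}
We claim that for some $c_0 = c_0(K) \in (0,1/16)$ and all large $n$,
\begin{equation}\label{eq: sums}
\Pr{|S_q|^2 \le qn/2} \le e^{-c_0 n}, \quad 1 \le q \le n.
\end{equation}
We follow the decoupling argument of \cite{RV HW}. Write $S_q = \sum_i X^{(i)}$, so that
$|S_q|^2 = \sum_i |X^{(i)}|^2 + Q$ with $Q = \sum_{i \ne j} \ip{X^{(i)}}{X^{(j)}}$.
By \eqref{eq: HW} with $A=I_n$, all $|X^{(i)}|^2$ exceed $3n/4$ with probability at least $1-2ne^{-n/16K}$.

By \eqref{eq: HW} with $A = uu^\tran$, the marginals of $X$ are sub-gaussian. Since they are symmetric,
$\E e^{\ip{X}{y}} \le e^{\kappa |y|^2/2}$ for all $y$, where $\kappa = \kappa(K) \ge 1$.
Split the indices into two classes uniformly at random, and let $S', S''$ be the two partial sums.
Then $Q$ is the average of $4\ip{S'}{S''}$ over the splittings. For a fixed splitting and $s = 1/(128\kappa^2 q)$,
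$$
\E e^{-4s \ip{S'}{S''}} \le \E e^{8\kappa q s^2 |S'|^2}
= \E e^{4s \sqrt{\kappa q} \ip{S'}{g}} \le \E e^{8 \kappa^2 q^2 s^2 |g|^2}
\le e^{16 \kappa^2 q^2 s^2 n} = e^{sqn/8}.
$$
By Jensen's inequality, $\E e^{-sQ} \le e^{sqn/8}$. So $\Pr{Q \le -qn/4} \le e^{-n/1024\kappa^2}$, and
\eqref{eq: sums} follows.

\medskip
{\bf Step 2: large $t$.}
Let $c_1 = c_0/(16(k+1))$ and $0 < t \le 2e^{c_1 n}$. Put $a = \d(1+t)^{-k-1}$ and $\ell = \log(2/a)$.
For large $n$ we have $\ell \le c_0 n/8$, so there is an even $q \le n$ with $c_0 n/4 \le \ell q \le c_0 n/2$.
Suppose that $t^2 \ge 16 \ell$. By Markov's inequality, \eqref{eq: moment identity} and \eqref{eq: sums},
$$
\Pr{|\phi(tz)| > a/2} \le e^{\ell q} \big( e^{-qt^2/4} + e^{-c_0 n} \big) \le 2 e^{-c_0 n/2}.
$$
Moreover, $e^{-t^2|z|^2/2} \le a/2$ if $|z|^2 \ge 1/2$. Hence $\Pr{|\psi(tz)|>a} \le 3e^{-c_0 n/2}$.
This implies \eqref{eq: regular} when $\d$ is small and $n$ is large.

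\medskip
{\bf Step 3: small $t$.}
If $t^2 < 16\ell$, then $1+t \le C_k \sqrt{\log(2/\d)}$. In particular, $a$ is bounded below independently of $n$.
By \eqref{eq: HW}, Lemma~\ref{lem: low} applies for large $n$ with $\l = C_K/\sqrt n$ and $L = C_K$.
The ratio $a^{2/3}/(2L^2t^2)$ is at least $\d^{2/3}$ divided by $C_{K,k} \log^{k+2}(2/\d)$.
For small $\d$ this exceeds $\d^{3/4}$, and \eqref{eq: regular} follows again.
\end{proof}

\begin{proposition}\label{prop: weak regular}
  For every $\alpha \in (0,1/4]$ and $k$ there exist $C_2>0$ and $c_2 \in (0,1/2)$ with the following property.
  If $X$ satisfies \eqref{eq: weak HW} with $C_2 \le p \le n^{c_2}$, then $X$ is $(k,n^{-\alpha/2},n^{c_2 p})$-regular.
\end{proposition}

\begin{proof}
Put $\d = n^{-\alpha/2}$, $L = n^{\alpha/100}$, $\beta = \alpha/(1000(k+4))$ and $t_0 = n^\beta$.
We take $c_2 \le \beta$. Choosing $C_2$ large, we can assume that both $p$ and $n$ are large.
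Let $a = \d(1+t)^{-k-1}$.

For $t \le t_0$ we have $a \ge c_k n^{-0.501\alpha}$, so Lemma~\ref{lem: low} applies with $\l = n^{-\alpha}$.
Since $a^{2/3}/(2L^2t^2) \ge n^{-0.36\alpha} \ge \d^{3/4}$, we get \eqref{eq: regular} in this range.

We turn to $t \ge t_0$. Let $X'$ be an independent copy of $X$. By \eqref{eq: weak HW}, both $|X|^2-n$ and
$\ip{X}{X'}$ have $L^p$ norms at most $n^{1-\alpha}$. Thus $\Pr{|X-X'|^2 \le n} \le (4n^{-\alpha})^p$, and
$$
\E e^{-t_0^2|X-X'|^2/n} \le e^{-t_0^2} + (4n^{-\alpha})^p \le n^{-\alpha p/2}.
$$
Let $d = \lfloor \alpha p/8 \rfloor \ge \alpha p/16$. For $0 \le j \le d$, Cauchy-Schwarz inequality bounds
the tensor of $j$-th derivatives:
$$
\E \|\nabla^j \phi(t_0 z)\|_\HS^2 = \E \ip{X}{X'}^j e^{-t_0^2|X-X'|^2/2n} \le n^{j - \alpha p/4} \le n^{-\alpha p/8}.
$$
So the set $\mathcal A$ where $\sum_{j<d} \|\nabla^j \phi\|_\HS \le 2d n^{-\alpha p/16}$ contains $t_0 z$ with
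probability at least $1/2$. Let $h = \dist(t_0 z, \mathcal A)$. The $d$-th derivatives of $\phi$ in unit directions are
bounded by $L^d$. Using Taylor's formula if $h \le 1$, and $|\phi| \le 1$ otherwise, we obtain
$$
|\phi(t_0 z)| \le 2d n^{-\alpha p/16} + (Lh)^d.
$$
Choose an even $q$ between $\d^{3/4} n + 1$ and $2\d^{3/4} n$. By \eqref{eq: isoperimetry},
$\|Lh\|_{L^{qd}} \le C L t_0 \sqrt{qd/n} \le n^{-\alpha/8}$. Therefore
$\|\phi(t_0 z)\|_{L^q} \le n^{-\alpha^2 p/200}$.

By \eqref{eq: moment identity}, $\|\phi(tz)\|_{L^q}$ is non-increasing in $t$, so the same bound holds for all $t \ge t_0$.
If $c_2$ is small and $p$ is large, then $a \ge 2e\, n^{-\alpha^2 p/200}$ for all $t \le 2n^{c_2 p}$.
Markov's inequality gives $\Pr{|\phi(tz)| > a/2} \le e^{-q}$. Also, $e^{-t^2|z|^2/2} \le e^{-t_0^2/4} \le a/2$ if $|z|^2 \ge 1/2$.
Since $e^{-q} + e^{-n/16} \le \exp(-\d^{3/4} n)$, the proof is finished.
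\end{proof}

\section{A local limit theorem on the kernel}\label{s: LLT}

This section contains the main step. Let $X_1,\ldots,X_n \in \R^n$ be independent, symmetric and isotropic, and let
$g_1,\ldots,g_n$ be standard normal vectors, independent of each other and of the $X_i$. The vectors
$$
Y_i(\theta) = X_i \cos\theta + g_i \sin\theta, \quad 0 \le \theta \le \pi/2,
$$
are isotropic, and they have densities when $\theta>0$.
We write $P_V$ for the orthogonal projection onto a subspace $V$.

\begin{theorem}[Local limit theorem]\label{thm: LLT}
  For every $k \ge 1$ there exist $C_k, c_k>0$ with the following property. Let
  $$
  n \ge C_k, \qquad 1/n \le \d \le c_k, \qquad n \le T \le \exp(c_k \d^{3/4} n),
  $$
  and assume that all $X_i$ are $(k,\d,T)$-regular. Put $\theta_0 = T^{-1/2}$ and $Y_i = Y_i(\theta_0)$.
  Fix a set $J$ of $k$ indices, and let $V$ be the orthogonal complement of the span of $(Y_j)_{j \notin J}$.
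  Then the following holds with probability at least $1-1/T$. For every $i \in J$, the density of $P_V Y_i$ given
  $(Y_j)_{j \notin J}$ differs from the standard normal density on $V$ by at most $C_k \d$ at every point.
\end{theorem}

\begin{proof}
Let $\psi_i$ be the function $\psi$ associated with $X_i$. For a $k$-dimensional subspace $V$ and
$\theta \in [\theta_0,\pi/2]$, define
$$
\Delta_\theta(V) = \max_{i \le n} \int_V |\psi_i(\xi \cos\theta)| \, e^{-|\xi|^2 \sin^2\theta/2} \, d\xi.
$$
The integrand is the absolute difference between the characteristic functions of $Y_i(\theta)$ and $g_i$.
By Fourier inversion, the density of $P_V Y_i(\theta)$ is uniformly within $(2\pi)^{-k}\Delta_\theta(V)$ of the standard
normal density. Let $V_\theta$ be the orthogonal complement of the span of $(Y_j(\theta))_{j \notin J}$.
We have to show that $\Delta_{\theta_0}(V_{\theta_0}) \le C_k \d$ with probability at least $1-1/T$.
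We will use that $1/T \le \d$ and $\sin^2 \theta \ge 1/(2T)$.

\medskip
{\bf Step 1: few subspaces have a large error.}
Let $\nu$ and $\sigma$ be the uniform probability measures on the Grassmannian of $k$-dimensional subspaces and
on the unit sphere. Define
$$
B_i = \big\{ \xi : |\xi| \le T, \ |\psi_i(\xi)| > 2^{k+1} \d (1+|\xi|)^{-k-1} \big\}.
$$
If $1/2 \le |z| \le 2$ and $tz \in B_i$, then the event in \eqref{eq: regular} occurs.
Since the length and the direction of $z$ are independent,
$$
\frac14 \int_0^T \sigma\{x : rx \in B_i\} \, dr
\le \int_0^{2T} \Pr{ tz \in B_i, \ \tfrac12 \le |z| \le 2 } dt \le 2T e^{-\d^{3/4} n}.
$$
Integrating in polar coordinates in $V$, we get
$\int \vol_k(B_i \cap V) \, d\nu(V) \le C_k T^k e^{-\d^{3/4} n}$.
Let $\mathcal V$ be the set of all $V$ such that $\vol_k(B_i \cap V) > T^{-k-1}$ for some $i$.
By Markov's inequality and a union bound,
\begin{equation}\label{eq: volume}
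\nu(\mathcal V) \le T^{C_k} e^{-\d^{3/4} n}.
\end{equation}

We claim that there is $b = b(k) \ge 1$ such that
\begin{equation}\label{eq: outside}
\Delta_\theta(V) < b \d \quad \text{for all } V \notin \mathcal V \text{ and } \theta \in [\theta_0,\pi/2].
\end{equation}
If $\cos \theta \le 1/T$, this follows from $|\psi_i(\xi)| \le 2|\xi|$. Otherwise we split the integral into three parts.
The region $|\xi|>T$ contributes at most $2\int_{|\xi|>T} e^{-|\xi|^2/4T} d\xi \le 1/T$.
The region where $\xi \cos\theta \in B_i$ has volume at most $T^k \cdot T^{-k-1}$, so it contributes at most $2/T$.
The rest contributes at most
$$
2^{k+1} \d \int_{\R^k} (1+|\xi|\cos\theta)^{-k-1} e^{-|\xi|^2\sin^2\theta/2} \, d\xi \le C_k \d,
$$
because one of $\cos\theta$ and $\sin\theta$ is at least $1/2$. This proves \eqref{eq: outside}.

\medskip
{\bf Step 2: the forbidden window.}
Fix $\theta \in [\theta_0,\pi/2]$ and consider the set
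$$
W_\theta = \{ V : b\d \le \Delta_\theta(V) \le 2b\d \} \subset \mathcal V.
$$
Let $m = n-k$, and let $D(y)$ be the $m$-dimensional volume of the parallelepiped spanned by $y = (y_1,\ldots,y_m)$.
The Blaschke-Petkantschin formula \cite[Theorem~7.2.1]{SW} states that for measurable $f \ge 0$,
$$
\int_{(\R^n)^m} f(y) \, dy = c_{n,k} \int \int_{(V^\perp)^m} f(y) D(y)^k \, dy \, d\nu(V).
$$
Take for $f$ the joint density of $(Y_j(\theta))_{j \notin J}$, multiplied by $D^{-k}$ and by the indicator
that the orthogonal complement of the span belongs to $W_\theta$.
The integral of the density of $Y_j(\theta)$ over $V^\perp$ is the density of $P_V Y_j(\theta)$ at the origin.
It is at most $(2\pi)^{-k/2}(1+\Delta_\theta(V))$.

Let $D$ now denote the volume spanned by $(Y_j(\theta))_{j \notin J}$, and $D_0$ the volume spanned by $m$ independent
standard normal vectors. The same formula gives $\E D_0^{-k} = c_{n,k} (2\pi)^{-km/2}$. Therefore
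\begin{equation}\label{eq: BP}
\E D^{-k} \one_{\{V_\theta \in W_\theta\}} \le (\E D_0^{-k}) \, (1+2b\d)^n \, \nu(\mathcal V).
\end{equation}

We need to remove the weight $D^{-k}$. The volume $D$ is the product of the distances from each vector to the span of
the previous ones. By independence and isotropy, $\E D^2 = \prod_{j=k+1}^n j$.
In the Gaussian case these distances are independent variables $\chi_j$ with $j=k+1,\ldots,n$ degrees of freedom, and
$$
j^{k/2} \E \chi_j^{-k} = (j/2)^{k/2} \, \frac{\Gamma((j-k)/2)}{\Gamma(j/2)} \le 1 + \frac{C_k}{j}.
$$
Hence $(\E D^2)^{k/2} \E D_0^{-k} \le n^{C_k}$. H\"older's inequality, \eqref{eq: BP} and \eqref{eq: volume} now yield
\begin{align}
\Pr{V_\theta \in W_\theta}
&\le \Big[ (\E D^2)^{k/2} \, \E D^{-k} \one_{\{V_\theta \in W_\theta\}} \Big]^{2/(k+2)} \nonumber\\
&\le \Big[ T^{C_k} \exp(2b\d n - \d^{3/4} n) \Big]^{2/(k+2)}
\le T^{C_k} \exp \Big( -\frac{\d^{3/4} n}{k+2} \Big). \label{eq: window}
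\end{align}
In the last inequality we used that $\d$ is small, so that $4b\d \le \d^{3/4}$.

\medskip
{\bf Step 3: continuity.}
Choose a grid $\theta_0 < \theta_1 < \cdots < \theta_N = \pi/2$ with spacing at most $s$ and at most $3/s$ points.
The number $s \in (0,1)$ will be fixed shortly.
Let $M_\theta$ be the $m \times n$ matrix with rows $Y_j(\theta)$, $j \notin J$. Then
$$
\|M_\theta - M_{\theta'}\| \le H |\theta - \theta'|, \quad \text{where } H = \|M_0\|_\HS + \|M_{\pi/2}\|_\HS.
$$
Since $\E H \le 2n$, we have $H \le T^3$ with probability at least $1-2T^{-2}$.

If the $m$-th singular value of $M_\theta$ is at most $u$, then some row is within distance $\sqrt n\, u$ of the span of
the others. This span has codimension at least $2$. Using only the Gaussian part of the row, we see that
the probability of this event is at most $n \cdot nu^2/(2\sin^2\theta) \le T^3u^2$. Take $u = s^{3/4}$.
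With probability at least $1-3T^3s^{1/2}$, the $m$-th singular value exceeds $u$ at all grid points.

Suppose that both of these likely events occur, and let $\theta,\theta'$ be neighboring grid points.
Every unit vector $x \in V_{\theta'}$ satisfies
$$
\dist(x,V_\theta) \le |M_\theta x|/u \le Hs/u \le T^3 s^{1/4}.
$$
Matching the principal vectors of the two subspaces, we find an isometry $U : V_\theta \to V_{\theta'}$ with
$|U\xi - \xi| \le 2T^3 s^{1/4} |\xi|$. We use $U$ to change variables in $\Delta_{\theta'}(V_{\theta'})$.
Since $\psi_i$ is $2$-Lipschitz and bounded by $2$,
$$
|\Delta_\theta(V_\theta) - \Delta_{\theta'}(V_{\theta'})|
\le C T^3 s^{1/4} \int_{\R^k} (1+|\xi|)^2 e^{-|\xi|^2/4T} \, d\xi \le T^{C_k} s^{1/4}.
$$
Now fix $s = T^{-C_k'}$, with $C_k'$ so large that the right side is at most $1/T \le b\d$ and $3T^3s^{1/2} \le T^{-2}$.

\medskip
{\bf Step 4: conclusion.}
With probability at least $1-3T^{-2}$, the sequence $\Delta_{\theta_l}(V_{\theta_l})$ moves by steps of size at most $b\d$.
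Its last term is $0$, since $\psi_i(0)=0$. If its first term exceeds $2b\d$, then one of its terms must lie in $[b\d,2b\d]$.
By \eqref{eq: window} and a union bound over the grid,
$$
\Pr{\Delta_{\theta_0}(V_{\theta_0}) > 2b\d}
\le \frac{3}{T^2} + T^{C_k} \exp \Big( -\frac{\d^{3/4} n}{k+2} \Big) \le \frac1T,
$$
provided that the constant $c_k$ in the upper bound on $T$ is small enough.
\end{proof}

\section{The smallest singular value}\label{s: smallest}

\begin{proposition}\label{prop: reduction}
  For every $\eta>0$ there exist $k$, $n_0$ and $c_3>0$ with the following property. Let
  $$
  n \ge n_0, \qquad 1/n \le \d \le c_3, \qquad n^8 \le T \le \exp(c_3 \d^{3/4} n).
  $$
  Assume that the rows $X_1,\ldots,X_n$ of $G$ are independent, symmetric, isotropic and $(k,\d,T)$-regular.
  Then, for every $\e \ge 0$,
  $$
  \Big| \Pr{ s_n(G) \le \e/\sqrt n } - F(\e) \Big| \le C\eta \e + C T^{-1/8}.
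  $$
\end{proposition}

We follow the idea of Tao and Vu \cite{TV} of estimating the norm of the inverse from a sample of its columns.
The difference is that all errors must now be proportional to $\e$.

We need some facts about the distribution function $F_k$ of $\sqrt k\, s_k$ for the $k \times k$ standard Gaussian matrix.
By Edelman's formula \cite{E}, the density of $s_k$ is proportional to
$e^{-ks^2/2} U(\frac{k-1}{2},-\frac12,\frac{s^2}{2})$, where $U$ is the Tricomi function.
This density is decreasing, so $F_k$ is concave. The formula also gives $F_k(\e) \le \e$ and $F_k \to F$ pointwise.
Thus the functions $F_k(\e)/\e$ are non-increasing, take values in $[0,1]$, and converge to a continuous function
that tends to $1$ at zero and to $0$ at infinity. Such convergence is uniform:
\begin{equation}\label{eq: Edelman}
\sup_{\e>0} \frac{|F_k(\e) - F(\e)|}{\e} \to 0 \quad \text{as } k \to \infty.
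\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop: reduction}]
We can assume that $\eta \le 1/4$. Fix $k \ge \eta^{-12}$ for which the supremum in \eqref{eq: Edelman} is at most $\eta$.
Let $Y$ be the matrix with rows $Y_i = Y_i(T^{-1/2})$. It is invertible almost surely.
Denote the columns of $Y^{-1}$ by $a_1,\ldots,a_n$.

We apply Theorem~\ref{thm: LLT} to sets $J$ of size $3$ and of size $k$. Call $J$ {\em good} if its conclusion holds.
This event depends only on the rows outside $J$, and it fails with probability at most $1/T$.
Choosing $c_3$ small, we can make the error in the densities smaller than any given number that depends on $\eta$.
In particular, for good $J$ these densities are bounded by $1$.

\medskip
{\bf Step 1: a small parallelepiped.}
Fix $J$, let $V$ be the corresponding subspace, and put $Z_j = P_V Y_j$ for $j \in J$.
Given the rows outside $J$, these vectors are independent and isotropic in $V$.
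The vectors $a_j$, $j \in J$, lie in $V$ and form the basis dual to $(Z_j)_{j \in J}$.
For $i \in J$ and $s,r>0$, consider the event
$$
\mathcal E_i(s,r) = \big\{ |a_i| \ge 1/s, \ \ |a_j| \le r|a_i| \text{ for all } j \in J \setminus \{i\} \big\}.
$$
Write $Z_i = \tau v + \sum_{j \in J \setminus \{i\}} \gamma_j Z_j$, where $v \in V$ is a unit normal to the other $Z_j$.
Then $a_i = v/\tau$. Taking the inner product with $a_j$, we get $\gamma_j = -\tau \ip{a_j}{v}$, so $|\gamma_j| \le |a_j|/|a_i|$.
Thus on $\mathcal E_i(s,r)$ we have $|\tau| \le s$ and $|\gamma_j| \le r$. This places $Z_i$ in a parallelepiped determined by
the other rows. Bounding its volume, we obtain for good $J$ that
\begin{equation}\label{eq: box}
\Pr{ \mathcal E_i(s,r) \mid (Y_j)_{j \ne i} } \le 2^{|J|} s \, r^{|J|-1} \prod_{j \in J \setminus \{i\}} |Z_j|.
\end{equation}

\medskip
{\bf Step 2: the columns of the inverse have comparable lengths.}
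Define
$$
h^2 = \frac1n \sum_i |a_i|^2, \qquad w_i = \frac{|a_i|}{h}, \qquad
\mu_L = \frac1n \sum_i w_i^2 \one_{\{w_i \ge L\}}.
$$
At least $3n/4$ indices $j$ satisfy $w_j \le 2$. So if $w_i \ge L$ and $h \ge y$, then the event
$\mathcal E_i(1/(Ly),2/L)$ occurs for at least half of the triples $J$ containing $i$.
Averaging \eqref{eq: box} over these triples, we get for all $L,y>0$ that
$$
\Pr{w_i \ge L, \ h \ge y} \le \frac{C}{L^3 y} + \frac2T.
$$
We integrate this tail bound, keeping in mind that $w_i^2 \le n$, and then use that $\mu_{1/2} \ge 3/4$. This gives
\begin{equation}\label{eq: tails}
\E \mu_L \one_{\{h \ge y\}} \le \frac{C}{Ly} + \frac{2n}{T}, \qquad
\Pr{h \ge y} \le \frac Cy + \frac{3n}{T}.
\end{equation}

\medskip
{\bf Step 3: sampling.}
From now on, $J$ is a uniformly random set of $k$ indices, independent of $Y$. Let $M_J$ be the $k \times k$ matrix with rows
$Z_j$, $j \in J$, written in an orthonormal basis of $V$ that depends only on the rows outside $J$. The matrices
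$$
\Sigma = \frac1n \sum_{i \le n} a_i a_i^\tran \quad \text{and} \quad \Sigma_J = \frac1k \sum_{i \in J} a_i a_i^\tran
$$
satisfy $\|\Sigma\|^{-1/2} = \sqrt n\, s_n(Y)$ and $\|\Sigma_J\|^{-1/2} = \sqrt k\, s_k(M_J)$.

Let $L = k^{1/4}$. The terms with $w_i < L$ contribute to $\Sigma_J - \Sigma$ a matrix that is centered with respect to $J$.
Its mean squared Hilbert-Schmidt norm is at most $(kn)^{-1} \sum_{w_i<L} |a_i|^4 \le L^2h^4/k$.
Bounding the other terms by the triangle inequality, we get
$$
\E_J \|\Sigma_J - \Sigma\| \le h^2 \Theta, \quad \text{where } \Theta = k^{-1/4} + 2\mu_L.
$$
By \eqref{eq: tails}, $\E \Theta \one_{\{h \ge y\}} \le Ck^{-1/4}/y + Cn/T$. Let $\e>0$ and $y_0 = 1/(\eta\e)$. Then
$$
\E h^2 \Theta \one_{\{h \le y_0\}} \le \int_0^{y_0} 2y \, \E \Theta \one_{\{h \ge y\}} \, dy
\le Ck^{-1/4} y_0 + Cy_0^2 n/T.
$$
We apply Markov's inequality on the event $h \le y_0$, and \eqref{eq: tails} on its complement. Since $k^{-1/4} \le \eta^3$,
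$$
\Pr{ \|\Sigma_J - \Sigma\| > \eta/\e^2 } \le C\eta\e + C\eta^{-3} n/T =: \omega.
$$
It follows that
\begin{equation}\label{eq: sandwich}
\begin{split}
\Pr{ \sqrt k\, s_k(M_J) \le (1-\eta)\e } - \omega
&\le \Pr{ \sqrt n\, s_n(Y) \le \e } \\
&\le \Pr{ \sqrt k\, s_k(M_J) \le (1+\eta)\e } + \omega.
\end{split}
\end{equation}

\medskip
{\bf Step 4: the small matrix is almost Gaussian.}
Condition on $J$ and on the rows outside $J$, and suppose that $J$ is good. We claim that
\begin{equation}\label{eq: small matrix}
\Big| \Pr{ \sqrt k\, s_k(M_J) \le \e } - F_k(\e) \Big| \le \eta \e \quad \text{for all } \e>0.
\end{equation}
We can assume that $\e \le 1/\eta$. If $\sqrt k\, s_k(M_J) \le \e$, then $\mathcal E_i(\e,1)$ occurs for the index $i \in J$
that maximizes $|a_i|$. By Step~1, this implies $|Z_i| \le \e + \sum_{j \ne i} |Z_j|$.
Suppose in addition that some row of $M_J$ is longer than $R \ge 2/\eta$. Then $|Z_j| \ge R/(2k)$ for some $j \ne i$.
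By \eqref{eq: box} and the identity $\E |Z_j|^2 = k$, all this happens with probability at most
$$
2^k \e \sum_{i \ne j} \E \Big[ \one_{\{|Z_j| \ge R/(2k)\}} \prod_{l \in J \setminus \{i\}} |Z_l| \Big] \le \frac{C_k \e}{R}.
$$
The same estimate holds for the Gaussian matrix. Fix $R$ so that $C_k/R \le \eta/3$.

On the set of matrices whose rows have lengths at most $R$, the Gaussian density is bounded below.
So if $c_3$ is small enough, the density of $M_J$ is within a factor $1 \pm \eta/3$ of the Gaussian density on this set.
The resulting error is at most $\eta F_k(\e)/3 \le \eta\e/3$, and \eqref{eq: small matrix} follows.

\medskip
{\bf Step 5: removing the smoothing.}
We combine \eqref{eq: sandwich}, \eqref{eq: small matrix} and \eqref{eq: Edelman}. Since $F$ is $1$-Lipschitz, we obtain
$$
\Big| \Pr{ \sqrt n\, s_n(Y) \le \e } - F(\e) \Big| \le C\eta\e + C\eta^{-3} n/T.
$$
Next, $\E \|G-Y\| \le 2n T^{-1/2}$ and $T \ge n^8$. By Markov's inequality,
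$\sqrt n\, |s_n(G) - s_n(Y)| \le T^{-1/8}$ with probability at least $1-T^{-1/8}$.
It remains to use the last display for $\e \pm T^{-1/8}$. (When $\e \le T^{-1/8}$, the lower bound is trivial.)
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm: main} and \ref{thm: moments}]
Use Proposition~\ref{prop: reduction} with $\eta/C$ in place of $\eta$. This determines $k$ and $c_3$.

For Theorem~\ref{thm: main}, take $\d = \min(\d_0,c_3)$ and $T = e^{c'n}$ with $c' = \min(c_1, c_3\d^{3/4})$.
By Proposition~\ref{prop: HW regular}, the rows are $(k,\d,T)$-regular for large $n$, and the conclusion follows.
Decreasing $c$ makes it trivial for the remaining $n$.

For Theorem~\ref{thm: moments}, take $\d = n^{-\alpha/2}$ and $T = n^{c_2 p}$, and use Proposition~\ref{prop: weak regular}.
The requirement $T \ge n^8$ holds for large $p$. The upper bound on $T$ holds for large $n$, because
$\log T \le \sqrt n \log n$ and $\d^{3/4} n \ge n^{0.9}$.
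\end{proof}

\section{Three applications}\label{s: applications}

A random vector $X$ has the convex concentration property with constant $K$ if
$\Pr{|f(X) - \E f(X)| \ge t} \le 2e^{-t^2/K^2}$ for all convex $1$-Lipschitz functions $f$ and all $t>0$.
Examples include measures that satisfy a logarithmic Sobolev inequality \cite{Ledoux}, bounded uniformly mixing
sequences \cite{Samson}, and bounded spin systems under a Dobrushin condition \cite{Paulin}.

\begin{corollary}[Rows with convex concentration]
  Let the rows of an $n \times n$ matrix $G$ be independent and centered, with the convex concentration property with constant $K$
  and with a common covariance matrix $\Sigma \succeq I_n$. Then, for every $\eta>0$ and $\e \ge 0$,
  $$
  \Pr{ s_n(G) \le \e/\sqrt n } \le (1+\eta)\e + 2e^{-cn}, \quad \text{where } c = c(K,\eta)>0.
  $$
\end{corollary}

\begin{proof}
The rows of $G_0 = G\Sigma^{-1/2}$ are isotropic and have the convex concentration property with the same constant.
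By Adamczak's theorem \cite[Theorem~2.3]{A}, they satisfy \eqref{eq: HW} with a constant that depends only on $K$.
Apply Theorem~\ref{thm: main} to $G_0$, and note that $s_n(G) \ge s_n(G_0)$.
\end{proof}

In the second application, each row is a vector of uniform random signs, any $r$ of which are independent.
For example, a row may be a random word of a binary linear code with dual distance greater than $r$, written with entries $\pm1$.

\begin{corollary}[Limited independence]
  Let $G$ be an $n \times n$ matrix with independent rows, each consisting of $r$-wise independent uniform signs.
  Let $\e \ge 0$.
  \begin{enumerate}
  \item If $r \ge \beta n$ with $\beta \in (0,1]$, then $\Pr{ s_n(G) \le \e/\sqrt n } \le 2\e + 2e^{-c(\beta) n}$.
  \item If $C \le r \le n^c$, then $\Pr{ s_n(G) \le \e/\sqrt n } \le 2\e + n^{-cr}$.
  \end{enumerate}
\end{corollary}

\begin{proof}
For even $p \le r/2$, the $p$-th moments of linear and quadratic forms in a row $X$ are the same as for independent signs. So
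$$
\|X^\tran A X - \tr A\|_{L^p} \le C(\sqrt p\, \|A\|_\HS + p\|A\|), \qquad \|\ip{X}{u}\|_{L^p} \le \sqrt p\, |u|.
$$
Part (2) follows from Theorem~\ref{thm: moments} with $\alpha = 1/4$ and the largest such $p$.
For part (1), we can assume that $n$ is large. Since $|X^\tran A X - \tr A| \le 2n\|A\|$, we need to check \eqref{eq: HW}
only when the minimum there is at most $2n$. Markov's inequality, with $p$ about $c\beta$ times this minimum, gives \eqref{eq: HW}
with $K = C/\beta$. Theorem~\ref{thm: main} now applies.
\end{proof}

\begin{remark}
Both error terms are optimal up to the constant in the exponent. For part (2), recall the standard construction of $r$-wise
independent signs from polynomials over a finite field. It has a sample space of at most $(2n)^r$ points, so two rows coincide with
probability at least $(2n)^{-r}$.
\end{remark}

The last application concerns interpolation by multilinear polynomials at random points of the Boolean cube.
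Baldi and Vershynin \cite{BV} asked whether random Boolean tensor powers remain linearly independent up to the exact
dimension of their span. Luh \cite{Luh} recently proved that, for fixed degree, they do with probability tending to one.
We obtain a quantitative statement for the interpolation matrix.

\begin{corollary}[Interpolation on the cube]
  Fix $d \ge 1$ and $\eta>0$, and let $n = \sum_{j \le d} \binom mj$. Choose $n$ points of $\{-1,1\}^m$ independently and uniformly.
  Let $G$ be the $n \times n$ matrix of the values at these points of the monomials $x_S = \prod_{l \in S} x_l$, $|S| \le d$.
  Then, for $m \ge m_0(d,\eta)$ and every $\e \ge 0$,
  $$
  \Big| \Pr{ s_n(G) \le \e/\sqrt n } - F(\e) \Big| \le \eta\e + \exp(-m^c), \quad \text{where } c = c(d,\eta)>0.
  $$
\end{corollary}

\begin{proof}
The row $X = (x_S)_{|S| \le d}$ is isotropic, and
$$
X^\tran A X - \tr A = \sum_{U \ne \emptyset} x_U \sum_{S \triangle S' = U} a_{SS'}.
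$$
For $U \ne \emptyset$ we have $|S \cap S'| \le d-1$, so the inner sum has at most $C_d m^{d-1}$ terms.
By Cauchy-Schwarz inequality, the $L^2$ norm of the left side is at most $C_d m^{(d-1)/2} \|A\|_\HS$.
Bonami's inequality \cite[Chapter~9]{O} then gives, for $p \ge 2$,
$$
\|X^\tran A X - \tr A\|_{L^p} \le C_d \, p^d m^{(d-1)/2} \|A\|_\HS, \qquad \|\ip{X}{u}\|_{L^p} \le p^{d/2} |u|.
$$
Since $n \ge (m/d)^d$, condition \eqref{eq: weak HW} holds for large $m$ with $\alpha = 1/(4d)$ and with $p$ a small power of $m$.
It remains to apply Theorem~\ref{thm: moments}.
\end{proof}

\end{document}
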